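\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{A Short Proof of Long-Run Conformal Coverage\\
for Non-Exchangeable Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the coverage theory of Weighted Temporal Quantile Adjustment
(W-TQA), the online conformal method that Tu and Giesecke introduced for
partially observed panels. Their main theorem gives long-run average coverage
although feedback is intermittent and the conformal threshold never exceeds
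the largest peer score. Its proof couples the adaptive level to a reflected
random walk on an enlarged probability space, reverses time, and applies a
supermartingale inequality. We replace all of these steps by one induction on
the tail probabilities of the level. The assumptions and every constant are
unchanged, and the complete proof takes less than a page. We also give short,
self-contained derivations of their two past-conditional coverage theorems.
\end{abstract}

\section{Introduction}\label{sec:intro}

Adaptive conformal inference \citep{gibbs2021} achieves long-run coverage
without exchangeability by lowering a miscoverage level after each miss and
raising it after each cover. The cumulative coverage error is proportional to
the displacement of this level, so a coverage guarantee amounts to a bound on
the level.

\citet{tu2026} bring this update to panels in which peer outcomes are seen
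before the target's outcome and the target's outcome is only sometimes
revealed. Their method, \emph{Weighted Temporal Quantile Adjustment} (W-TQA),
caps the conformal threshold at the largest peer score. The cap removes
uninformative prediction sets, but it also allows misses to continue after the
level has become negative. Their main result (Theorem~5.9 there,
Theorem~\ref{thm:main} here) shows that the average miscoverage over $T$ rounds
is nevertheless $\alpha+O(1/T)$. It assumes that the capped set misses with
conditional probability at most $p=\alpha-\zeta$, and that outcomes are
revealed completely at random with probability $\pi$.

The difficulty is that the level is not a Markov chain: its next step can
depend on the entire history of the panel. Tu and Giesecke overcome this by
constructing a Markov chain that dominates a rescaled negative part of the
level. We observe that no such construction is needed. Let $Z_t$ measure, in
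units of the step size $\gamma$, how far the level lies below
$-\gamma(1-\alpha)$, and let $G_t(x):=\Pp(Z_t>x)$. For $x\ge0$, whether a round
misses can affect the event $\{Z_{t+1}>x\}$ only when $Z_t$ lies in one
particular interval of length one. On that interval the level is negative, so
the miss probability is at most $p$ whatever the history. This gives the closed
inequality
\begin{equation}\label{eq:recursion}
G_{t+1}(x)\le(1-\pi)\,G_t(x)
+\pi\bigl[(1-p)\,G_t(x+\alpha)+p\,G_t(x+\alpha-1)\bigr],
\qquad x\ge0,
\end{equation}
which preserves the bound $G_t(x)\le e^{-8\zeta x}$. The theorem then follows
by telescoping.

We make two contributions.

\medskip
\noindent\textbf{Long-run coverage.} We prove the main theorem in full: the
high-probability bound on revealed rounds and the expectation bound on all
rounds, both two-sided and with the original constants. The proof uses no
coupling, comparison process, or martingale, and it invokes no result from the
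literature.

\medskip
\noindent\textbf{Past-conditional coverage.} We also prove the other two
theorems in the main text of \citet{tu2026}. For their oracle bound, one
covariance computation takes the place of four lemmas. Their per-round bound is
an instance of a theorem of \citet{barber2023}, whose argument we include for
completeness.

\section{Related Work}

\paragraph{Online and panel conformal prediction.}
The level update, its telescoping analysis, and the use of empty sets to bound
the level from above come from \citet{gibbs2021}. \citet{lin2022} use such an
update for panels, and \citet{barber2023} supply the weighted calibration step.
\citet{gui2026} and \citet{liu2026} determine the cost of enforcing coverage on
every data sequence. Their algorithms may output the whole response space, so
the obstacle treated here does not arise for them.

\paragraph{The earlier proof.}
The only previous proof of Theorem~\ref{thm:main} that we know is that of
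\citet{tu2026}. Its core is their Lemma~B.13, which gives the tail estimate of
our Lemma~\ref{lem:tail} in five steps. They (i) pass to a reflected version of
the level; (ii) adjoin auxiliary randomness, use it to turn the revealed miss
indicators into uniform variables, and verify that these are i.i.d.; (iii) build
from them a reflected random walk and prove pathwise domination; (iv) write
that walk as a maximum of partial sums and reverse time; and (v) apply Ville's
inequality to an exponential supermartingale. Our argument needs none of the
five. It keeps only the elementary inequality of \citet{hoeffding1963} that
they use to obtain the exponent $8\zeta$. The short passage from the tail
estimate to coverage is theirs, and we reproduce it.

\paragraph{Tail bounds under negative drift.}
Propagating an exponential bound through a one-step recursion is a classical
technique. \citet{kingman1970} uses it for the single-server queue, as an
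alternative to the martingale argument of \citet{kingman1964}, and it is a
standard route to Lundberg's inequality in ruin theory. \citet{doerr2018} use
a similar induction for occupation probabilities of integer-valued processes.
We borrow this technique. Applied to the dominating walk, it would replace only
steps (iv) and (v). Steps (i)--(iii) also disappear because
\eqref{eq:recursion} holds for the non-Markov level itself. The drift theorem
of \citet[Theorem~2.3]{hajek1982} also allows non-Markov processes, but it
works through exponential moments, and its tail bound carries a prefactor that
would enlarge the constants of Theorem~\ref{thm:main}.

\section{Problem Formulation}\label{sec:setup}

We work in the model of \citet{tu2026}. Units $1,\dots,N$ are peers and unit
$N+1$ is the target. In round $t\ge1$, unit $k$ has a covariate
$X_{k,t}\in\mathbb R^d$ and a response $Y_{k,t}\in\mathbb R$. No
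exchangeability is assumed.

\paragraph{Observations.}
The forecaster sees the round-$t$ pairs of all peers, together with
$X_{N+1,t}$, and then issues a set $C_t\subseteq\mathbb R$ for $Y_{N+1,t}$. An
indicator $R_t\in\{0,1\}$ records whether this response is disclosed before the
next round. If $R_t=0$, it remains unknown.

\paragraph{Filtration.}
Let $\F_t$ be generated by the peer pairs and target covariates of rounds
$s\le t$ and by $(R_s,R_sY_{N+1,s})$ for $s<t$. Set
\[
\F_t^+:=\F_t\vee\sigma(R_t,R_tY_{N+1,t}),
\qquad
\mathcal H_t:=\F_t\vee\sigma(Y_{N+1,t}),
\]
and let $\F_0=\F_0^+$ be trivial. Thus
$\F_{t-1}^+\subseteq\F_t\subseteq\mathcal H_t$.

\paragraph{Coverage goal.}
Write $\ell_t:=\one\{Y_{N+1,t}\notin C_t\}$ and
$\mathcal R_T:=\{t\le T:R_t=1\}$. Given $\alpha\in(0,1)$, the quantities of
interest are $\Pp(\ell_t=1\mid\F_{t-1}^+)$ and the deviations from $\alpha$ of
the miss rates over $\mathcal R_T$ and over all $T$ rounds.

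\section{The W-TQA Algorithm}\label{sec:algorithm}

The algorithm takes a bandwidth $h>0$, a step size $\gamma>0$, and a fixed
Borel score $\hat s:\mathbb R^d\times\mathbb R\to\mathbb R$. We abbreviate
$\hat s_{k,t}:=\hat s(X_{k,t},Y_{k,t})$.

\paragraph{Spatial branch.}
Let $\widehat\mu_{k,t}:=t^{-1}\sum_{s\le t}X_{k,s}$. Let $\Lambda_t$ be the
diagonal matrix of the coordinatewise standard deviations of these $N+1$
vectors, with each zero standard deviation replaced by one, and put
$\rho_t(u,v):=\|\Lambda_t^{-1}(u-v)\|_2/\sqrt d$. The weights
$w_1^{(t)},\dots,w_{N+1}^{(t)}$ sum to one. They are uniform for $t=1$, and for
$t\ge2$ they are given by
\[
w_k^{(t)}\propto\exp\bigl(-\widehat r_{k,t}^{\,2}/(2h^2)\bigr),
\qquad
\widehat r_{k,t}:=\rho_{t-1}(\widehat\mu_{k,t-1},\widehat\mu_{N+1,t-1}).
\]
In particular, $0<w_k^{(t)}\le w_{N+1}^{(t)}$ for every $k$.

\paragraph{Temporal branch.}
The level evolves by
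\begin{equation}\label{eq:update}
\alpha_1=\alpha,\qquad \alpha_{t+1}=\alpha_t+\gamma R_t(\alpha-\ell_t).
\end{equation}

\paragraph{Calibration and finitization.}
With $\tilde\alpha_t:=\max\{\alpha_t,w_{N+1}^{(t)}\}$, the output is
$C_t:=\{y:\hat s(X_{N+1,t},y)\le\hat q_t\}$, where
\begin{equation}\label{eq:threshold}
\hat q_t:=\inf\Bigl\{q\in\mathbb R:
\sum_{k=1}^N w_k^{(t)}\one\{\hat s_{k,t}\le q\}\ge1-\tilde\alpha_t\Bigr\}.
\end{equation}
Tu and Giesecke write this quantile with an extra atom of mass $w_{N+1}^{(t)}$
at $+\infty$. The two definitions agree, since the peers already have total
weight at least $1-\tilde\alpha_t$.

If $\alpha_t\ge1$, every $q$ qualifies in \eqref{eq:threshold}, so $C_t$ is
empty. If $\alpha_t<0$, the required weight is that of all the peers, each of
which has positive weight, so $\hat q_t$ is the largest peer score. Hence
\begin{align}
\alpha_t\ge1&\ \Longrightarrow\ \ell_t=1,\label{eq:high}\\
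\alpha_t<0&\ \Longrightarrow\
\ell_t=\one\bigl\{\hat s_{N+1,t}>\max\nolimits_{k\le N}\hat s_{k,t}\bigr\}.
\label{eq:low}
\end{align}

\section{Theoretical Guarantees}\label{sec:guarantees}

The three theorems below are Theorems~5.1, 5.4 and~5.9 of \citet{tu2026}, in
that order. Appendix~\ref{app:proofs} proves them. The proof of the main
theorem, in Appendix~\ref{app:temporal}, does not depend on the other two.

\subsection{Past-conditional coverage}

Let $P_t$ be the conditional law of $(\hat s_{1,t},\dots,\hat s_{N+1,t})$ given
$\F_{t-1}^+$, and let $P_{t,k}^{\mathrm{swap}}$ be its image under the
transposition of coordinates $k$ and $N+1$. We write
$\TV(P,Q):=\sup_A|P(A)-Q(A)|$. The first bound needs no assumption on the
panel.

\begin{theorem}\label{thm:step}
For every $t\ge1$, almost surely,
\[
\Pp(\ell_t=1\mid\F_{t-1}^+)\le\tilde\alpha_t+\Delta_t,
\qquad
\Delta_t:=\sum_{k=1}^Nw_k^{(t)}\,\TV(P_t,P_{t,k}^{\mathrm{swap}}).
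\]
\end{theorem}

The second bound compares the learned weights with weights computed from
latent profiles.

\begin{assumption}[Latent profiles]\label{ass:profiles}
There are $\mu_1,\dots,\mu_{N+1}\in\mathbb R^d$ and deterministic tolerances
$\varepsilon_{t,\delta}\in[0,\infty]$ such that, for $t\ge2$ and
$\delta\in(0,1)$, the event
\[
\mathcal E_{t,\delta}:=\Bigl\{\max_{k\le N+1}
\rho_{t-1}(\widehat\mu_{k,t-1},\mu_k)\le\varepsilon_{t,\delta}\Bigr\}
\]
has probability at least $1-\delta$. Moreover, with
$r_{k,t}:=\rho_{t-1}(\mu_k,\mu_{N+1})$, we have
$\TV(P_t,P_{t,k}^{\mathrm{swap}})\le\phi_t(r_{k,t})$ almost surely for
$k\le N$, where $\phi_t:[0,\infty)\to[0,1]$ is nondecreasing and may depend on
$\F_{t-1}^+$.
\end{assumption}

\begin{theorem}\label{thm:oracle}
Under Assumption~\ref{ass:profiles}, fix $t\ge2$ and $\delta\in(0,1)$. Let
$(\omega_k^\circ)_{k\le N+1}$ be the probability vector proportional to
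$\exp(-r_{k,t}^2/(2h^2))$, and let $D_\mu:=\max_{k\le N}r_{k,t}$. With
probability at least $1-\delta$,
\[
\Pp(\ell_t=1\mid\F_{t-1}^+)\le\tilde\alpha_t
+\sum_{k=1}^N\omega_k^\circ\,\phi_t(r_{k,t})
+\frac{D_\mu\varepsilon_{t,\delta}+\varepsilon_{t,\delta}^2}{h^2}.
\]
\end{theorem}

\subsection{Long-run average coverage}

The main theorem has one assumption on the scores and one on the feedback.

\begin{assumption}[Feasibility]\label{ass:feasible}
For some $\zeta\in(0,\alpha]$ and every $t\ge1$, almost surely,
\[
\Pp\Bigl(\hat s_{N+1,t}>\max_{k\le N}\hat s_{k,t}\Bigm|\F_{t-1}^+\Bigr)
\le\alpha-\zeta .
\]
\end{assumption}

\begin{assumption}[Feedback missing completely at random]\label{ass:mcar}
For some $\pi\in(0,1]$ and every $t\ge1$, almost surely,
$\Pp(R_t=1\mid\mathcal H_t)=\pi$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:feasible} and~\ref{ass:mcar}, fix $T\ge1$ and
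$\delta\in(0,1)$. With probability at least $1-\delta$, either $\mathcal R_T$
is empty or
\begin{equation}\label{eq:revealed}
-\frac{1-\alpha+\gamma\alpha}{\gamma|\mathcal R_T|}
\le\frac1{|\mathcal R_T|}\sum_{t\in\mathcal R_T}\ell_t-\alpha
\le\frac{\alpha+\gamma(1-\alpha)+\gamma\log(1/\delta)/(8\zeta)}
{\gamma|\mathcal R_T|}.
\end{equation}
Moreover,
\begin{equation}\label{eq:all}
-\frac{1-\alpha+\gamma\alpha}{\pi\gamma T}
\le\frac1T\sum_{t=1}^T\Pp(Y_{N+1,t}\notin C_t)-\alpha
\le\frac{\alpha+\gamma(1-\alpha)+\gamma/(8\zeta)}{\pi\gamma T}.
\end{equation}
\end{theorem}

The weights and the score enter the proof only through \eqref{eq:high}
and~\eqref{eq:low}. As in the earlier proof, feasibility is needed only on the
event $\{\alpha_t<0\}$.

\appendix

\section{Proofs}\label{app:proofs}

\paragraph{Probability conventions.}
We condition throughout on any data used to fit the score. The weights
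$w_k^{(t)}$ are $\F_{t-1}$-measurable. The product $R_t\ell_t$ is a function of
$\hat q_t$, $X_{N+1,t}$, $R_t$ and $R_tY_{N+1,t}$. By induction, therefore,
$\alpha_t$ is $\F_{t-1}^+$-measurable, $\hat q_t$ is $\F_t$-measurable, and
$\ell_t$ is $\mathcal H_t$-measurable.

\subsection{Past-conditional coverage}\label{app:spatial}

The first proof is the argument of \citet[Theorem~2]{barber2023}, written in
terms of weighted ranks.

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Condition on $\F_{t-1}^+$, which fixes $w_k:=w_k^{(t)}$ and
$\beta:=\tilde\alpha_t>0$. For $s\in\mathbb R^{N+1}$, let $s^k$ be $s$ with
coordinates $k$ and $N+1$ exchanged, and define
\[
g_k(s):=\sum_{j=1}^{N+1}w_j\one\{s_j\ge s_k\},
\qquad A:=\{s:g_{N+1}(s)\le\beta\}.
\]
After a miss, \eqref{eq:threshold} shows that the peers scoring strictly below
the target have weight at least $1-\beta$, so the score vector lies in $A$.

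For any $s$, the indices with $g_k(s)\le\beta$ have total weight at most
$\beta$. Indeed, if $k_0$ has the lowest score among them, all of them are
counted in $g_{k_0}(s)$. Since
\[
g_{N+1}(s^k)-g_k(s)=(w_{N+1}-w_k)\one\{s_{N+1}<s_k\}\ge0,
\]
it follows that $\sum_{k\le N+1}w_k\one\{s^k\in A\}\le\beta$. Integrating
against $P_t$, and noting that $P_{t,N+1}^{\mathrm{swap}}=P_t$, we obtain
\[
P_t(A)\le\sum_{k=1}^{N+1}w_kP_{t,k}^{\mathrm{swap}}(A)+\Delta_t
\le\beta+\Delta_t.\qedhere
\]
\end{proof}

The second proof interpolates between log-weights, as in Lemma~B.5 of
\citet{tu2026}, but differentiates only the one average that has to be
bounded.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We may assume $\varepsilon:=\varepsilon_{t,\delta}<\infty$. Work on
$\mathcal E_{t,\delta}$ and put $\eta:=(D_\mu\varepsilon+\varepsilon^2)/h^2$.
The triangle inequality gives $|\widehat r_{k,t}-r_{k,t}|\le2\varepsilon$, so
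$v_k:=(r_{k,t}^2-\widehat r_{k,t}^{\,2})/(2h^2)$ satisfies
$|v_k|\le2\varepsilon(2D_\mu+2\varepsilon)/(2h^2)=2\eta$. Set
$c_k:=\phi_t(r_{k,t})\in[0,1]$ for $k\le N$ and $c_{N+1}:=0$. Let $m(u)$ be the
mean of $c$ under the probability vector proportional to
$(\omega_k^\circ e^{uv_k})_{k\le N+1}$. This vector is $\omega^\circ$ at $u=0$
and $w^{(t)}$ at $u=1$. Taking moments under it and applying Cauchy--Schwarz,
\[
m'(u)=\operatorname{Cov}_u(c,v)\le\tfrac12\cdot2\eta=\eta .
\]
Hence $\Delta_t\le m(1)\le m(0)+\eta$, and Theorem~\ref{thm:step} gives the
claim.
\end{proof}

\subsection{Long-run average coverage}\label{app:temporal}

Define $Z_t:=-\alpha_t/\gamma-(1-\alpha)$ and $G_t(x):=\Pp(Z_t>x)$. By
\eqref{eq:update},
\[
Z_1<0,\qquad Z_{t+1}=Z_t+R_t(\ell_t-\alpha).
\]

\begin{lemma}\label{lem:tail}
Under Assumptions~\ref{ass:feasible} and~\ref{ass:mcar},
$G_t(x)\le e^{-8\zeta x}$ for all $t\ge1$ and $x\in\mathbb R$.
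\end{lemma}

\begin{proof}
Put $p:=\alpha-\zeta\in[0,1)$ and $\theta:=8\zeta$. The function
$f(u):=\log(1-p+pe^u)$ has $f(0)=0$, $f'(0)=p$ and $f''=f'(1-f')\le1/4$. Thus
$f(\theta)\le p\theta+\theta^2/8=\alpha\theta$, that is,
\begin{equation}\label{eq:scalar}
e^{-\alpha\theta}(1-p+pe^\theta)\le1.
\end{equation}

We induct on $t$, for all $x$ at once. The claim is trivial for $x<0$, and it
holds at $t=1$ because $Z_1<0$. Assume it at time $t$ and fix $x\ge0$. The pair
$(Z_t,\ell_t)$ is $\mathcal H_t$-measurable, so Assumption~\ref{ass:mcar} gives
\[
G_{t+1}(x)=(1-\pi)\,G_t(x)+\pi\,\Pp(Z_t+\ell_t>x+\alpha).
\]
The last event occurs exactly when either $Z_t>x+\alpha$, or $\ell_t=1$ and
\[
B:=\{x+\alpha-1<Z_t\le x+\alpha\}\in\F_{t-1}^+
\]
occurs. On $B$ we have $\alpha_t<-\gamma x\le0$. By \eqref{eq:low} and
Assumption~\ref{ass:feasible},
\[
\Pp(Z_t+\ell_t>x+\alpha)\le G_t(x+\alpha)+p\,\Pp(B)
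=(1-p)\,G_t(x+\alpha)+p\,G_t(x+\alpha-1).
\]
This proves \eqref{eq:recursion}. Its coefficients are nonnegative, so the
induction hypothesis and \eqref{eq:scalar} yield
\[
G_{t+1}(x)\le e^{-\theta x}
\bigl[1-\pi+\pi e^{-\alpha\theta}(1-p+pe^\theta)\bigr]
\le e^{-\theta x}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S:=\sum_{t=1}^TR_t(\ell_t-\alpha)$. Summing \eqref{eq:update} gives
\begin{equation}\label{eq:telescope}
\gamma S=\alpha-\alpha_{T+1}=\alpha+\gamma(1-\alpha)+\gamma Z_{T+1}.
\end{equation}
The level starts below $1$. By \eqref{eq:high} it can rise only from a value
below $1$, and it then rises by $\gamma\alpha$. Hence
$\alpha_{T+1}\le1+\gamma\alpha$, and $\gamma S\ge-(1-\alpha+\gamma\alpha)$ on
every path.

By Lemma~\ref{lem:tail}, $Z_{T+1}\le\log(1/\delta)/(8\zeta)$ with probability
at least $1-\delta$. Substituting this into \eqref{eq:telescope} and dividing
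both bounds on $\gamma S$ by $\gamma|\mathcal R_T|$, when
$\mathcal R_T\ne\varnothing$, proves \eqref{eq:revealed}.

The variable $Z_{T+1}$ is bounded, and Lemma~\ref{lem:tail} gives
$\E Z_{T+1}\le\int_0^\infty G_{T+1}(x)\,dx\le1/(8\zeta)$. Therefore
\[
-(1-\alpha+\gamma\alpha)\le\gamma\,\E S
\le\alpha+\gamma(1-\alpha)+\gamma/(8\zeta).
\]
Finally, $\E S=\pi\sum_{t=1}^T\bigl(\Pp(\ell_t=1)-\alpha\bigr)$ by
Assumption~\ref{ass:mcar}. Dividing by $\pi\gamma T$ proves \eqref{eq:all}.
\end{proof}

\end{document}
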